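# A Telescoping Approach to the Convergence of the Greedy Direction Method of Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Greedy Direction Method of Multiplier (GDMM) minimizes a linear function over the intersection of two polytopes, using only linear minimization over each. Yen et al. (2016) derived its $O(1/t)$ rate from Hoffman's error bound, the theory of pyramidal width, and an assumed bound on the multipliers. In this work, we give a short proof that needs none of the three. It consists of a minimal-support argument, a line-search estimate and one telescoping sum. It gives the original bound with a smaller constant, and it shows that the multipliers are bounded.

## 1. Introduction

**Two Atomic Constraints** Given finite sets of atoms $\mathcal A,\mathcal G$ in a Euclidean space and a cost $D$, consider

$$\min_W\ \langle D,W\rangle\quad\text{s.t.}\quad W\in Conv(\mathcal A)\cap Conv(\mathcal G).\tag{1}$$

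Yen et al. (2016) relax Multiple Sequence Alignment and Motif Discovery to this form. Their algorithm, GDMM, keeps one copy of $W$ for each constraint. It alternates *Away-Steps Frank-Wolfe (AFW)* on an Augmented Lagrangian with updates of a multiplier $Y$. Their main result (Theorem 2 there) bounds the sum of the primal and dual suboptimality:

$$\Delta_p^t+\Delta_d^t\le\frac{\omega}{t},\qquad \omega=4\Big(1+\frac1\kappa\Big)\max\Big(\Delta_p^0+\Delta_d^0,\ \frac{2R_Y^2}{\rho}\Big).\tag{2}$$

Here $\rho$ is the penalty parameter, $\kappa$ measures the conditioning of the AFW subproblem, and $R_Y$ bounds the distances of $Y^0,Y^1,\dots$ to the set of optimal multipliers.

**Convergence of GDMM** The original proof of (2) combines four lemmas with Danskin's theorem to reach a quadratic recursion. Its hardest step is imported from Lemma 9 and Theorem 10 of Lacoste-Julien & Jaggi (2015). These rest on the geometry of pyramidal width and on the error bounds of Beck & Shtern (2017) and Hoffman (1952). The constant they supply depends on the multiplier, which changes during the run. Peña & Rodríguez (2015) give another analysis of AFW for a fixed objective, based on facial distances.

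Gidel et al. (2018) observed that $R_Y$ had not been shown to be finite. They proposed a repair, with a linear rate, through Slater's condition and a growth bound for the dual function. Garber et al. (2022, Appendix A) report a gap in the proof of that growth bound.

In this work, we prove (2) from first principles by making two changes.

- One minimal-support argument (Theorem 1) replaces both the error bounds and the pyramidal-width theory. It gives a single constant for all multipliers.
- We bound each suboptimality by a telescoping difference (Theorem 2). This removes Danskin's theorem, the quadratic recursion and the assumption on $R_Y$.

The entire convergence proof is in Section 2.2 and Appendix A. Section 3.2 checks that the constants of the original statement are covered.

Several ingredients are borrowed, and all are proved here. The monotonicity of $\Delta_p^t+\Delta_d^t$ condenses a calculation of Yen et al., which follows Hong & Luo (2017). The line-search estimate is standard (Lacoste-Julien & Jaggi, 2015). So is combining monotonicity with telescoping squared distances (e.g. Beck & Teboulle, 2009). Theorem 1 uses the exchange step of Carathéodory's theorem. Differences of atoms also appear in Peña & Rodríguez (2015), and minimum-norm points over subsets appear in formulas for Hoffman constants (Peña et al., 2019).

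## 2. Problem Formulation

### 2.1. The Augmented Lagrangian

Write $X=(W_1,W_2)$, $AX=W_1-W_2$ and $\langle c,X\rangle=\langle D,W_1\rangle$. Let $\mathcal V=\mathcal A\times\mathcal G$ and $\mathcal C=Conv(\mathcal V)$. For $\rho>0$, define

$$\mathcal L(X,Y)=\langle c,X\rangle+\langle Y,AX\rangle+\frac\rho2\|AX\|^2,\qquad d(Y)=\min_{X\in\mathcal C}\mathcal L(X,Y).$$

As (2) presupposes, $d$ attains its maximum $d^*$. This holds by linear programming duality whenever (1) is feasible.

For fixed $Y$, the function $F=\mathcal L(\cdot,Y)$ is a convex quadratic on the whole space:

$$F(X+w)=F(X)+\langle\nabla F(X),w\rangle+\frac\rho2\|Aw\|^2,\qquad \nabla F(X)=c+A^T(Y+\rho AX).\tag{3}$$

We fix a *smoothness constant* $C_f>0$ with $\rho\|A(X-X')\|^2\le C_f$ for all $X,X'\in\mathcal C$.

### 2.2. The Pairwise Gap

A set $\mathcal B\subseteq\mathcal V$ is an *active set* of $X$ if $X=\sum_{a\in\mathcal B}\beta_a a$ with positive weights summing to one. Given $Y$, $X$ and $\mathcal B$, denote the gradient, the suboptimality and the *pairwise gap* by

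$$G=\nabla F(X),\qquad h=F(X)-d(Y),\qquad g=\max_{a\in\mathcal B,\ v\in\mathcal V}\langle G,a-v\rangle\ge0.$$

We call $\mu>0$ *valid at $Y$* if, for every $X\in\mathcal C$ and every active set of $X$,

$$2\mu h\le g^2.\tag{4}$$

**Theorem 1** (Uniform Gap Bound)**.** *Some $\mu>0$ is valid at every $Y$.*

*Proof.* For each nonempty subset $S$ of $\mathcal V-\mathcal V=\{a-v\mid a,v\in\mathcal V\}$, fix a point $p_S$ minimizing $\|Ap\|$ over $Conv(S)$. Choose $\mu>0$ no larger than any positive member of the finite list of numbers

$$\rho\|Ap_S\|^2,\qquad \tfrac12\langle c,p_S\rangle .$$

This choice does not involve $Y$.

Take $Y,X,\mathcal B$ with $h>0$, and put

$$\phi(w)=F(X)-F(X-w)=\langle G,w\rangle-\frac\rho2\|Aw\|^2.$$

On $Conv(\mathcal B-\mathcal V)$ we have $\langle G,\cdot\rangle\le g$. This set contains $X-\bar X$, where $\bar X$ minimizes $F$ on $\mathcal C$. Hence $h=\phi(X-\bar X)\le g$.

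Let $S\subseteq\mathcal B-\mathcal V$ be a smallest set for which some $w=\sum_{e\in S}\lambda_e e$ with $\lambda\ge0$ has $\phi(w)\ge h$. Such sets exist, as $w=X-\bar X$ shows. Since $\phi(0)=0<h$, we have $\tau:=\sum_e\lambda_e>0$.

*Case $Ap_S\ne0$.* Since $w/\tau\in Conv(S)$,

$$h\le\phi(w)\le\tau g-\frac{\rho\tau^2}{2}\|Ap_S\|^2\le\tau g-\frac{\mu\tau^2}{2}\le\frac{g^2}{2\mu}.$$

*Case $Ap_S=0$.* By (3), $\langle G,p_S\rangle=\langle c,p_S\rangle$, so $\phi(w-sp_S)=\phi(w)-s\langle c,p_S\rangle$. Write $p_S$ as a convex combination of $S$, and increase $s$ from $0$ until a coefficient of $w-sp_S$ first vanishes. At that point $\phi(w-sp_S)<h$ by minimality of $S$, so $\langle c,p_S\rangle>0$. Therefore $2\mu\le\langle c,p_S\rangle=\langle G,p_S\rangle\le g$. Multiplying by $h\le g$ gives (4). □

## 3. Algorithm

### 3.1. Greedy Direction Method of Multiplier

We recall the method of Yen et al. (2016). It may start from any $Y^0$ and any $X^0\in\mathcal C$ given with an active set.

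> **Algorithm 1** GDMM
>
> For $t=0,1,2,\dots$
> 1. Obtain $X^{t+1}$ by running Algorithm 2 on $F=\mathcal L(\cdot,Y^t)$ from $X^t$.
> 2. Set $Y^{t+1}=Y^t+\eta AX^{t+1}$.

> **Algorithm 2** AFW up to the first non-drop step
>
> Repeat
> 1. With $G=\nabla F(X)$, pick $v\in\arg\min_{\mathcal V}\langle G,\cdot\rangle$ and $a\in\arg\max_{\mathcal B}\langle G,\cdot\rangle$.
> 2. If $\langle G,v-X\rangle\le\langle G,X-a\rangle$, set $u=v-X$ and $\gamma_{\max}=1$. Otherwise set $u=X-a$ and $\gamma_{\max}=\beta_a/(1-\beta_a)$.
> 3. Let $\gamma^*$ minimize $F(X+\gamma u)$ over $[0,\gamma_{\max}]$. Move $X$ to $X+\gamma^*u$, and update $\beta$ and $\mathcal B$.
>
> until $\gamma^*<\gamma_{\max}$.

Algorithm 2 terminates if line-search ties go to the smallest step. Indeed, a step with $\gamma^*=\gamma_{\max}$ then strictly decreases $F$. It either lands on an atom, which happens at most once per atom, or shrinks $\mathcal B$.

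Progress is measured by

$$\Delta_p^t=\mathcal L(X^{t+1},Y^t)-d(Y^t),\qquad\Delta_d^t=d^*-d(Y^t),\qquad\Delta^t=\Delta_p^t+\Delta_d^t .$$

**Theorem 2** (Convergence of GDMM)**.** *Let $\mu$ be any constant valid at all the $Y^t$, such as that of Theorem 1. Put $\kappa=\mu/(8C_f)$ and $K=1+1/\kappa$, and suppose $0<\eta\le\rho/(4K)$. Let $Y^*$ be the maximizer of $d$ nearest to $Y^0$, and let $R_t=\|Y^t-Y^*\|$. Then for all $t\ge1$,*

$$t\,\Delta^t+\frac{R_t^2}{2\eta}\ \le\ 2K\Delta^0+\frac{R_0^2}{2\eta}.\tag{5}$$

*In particular $R_t^2\le R_0^2+\rho\Delta^0$. For $\eta=\rho/(4K)$, with $\omega$ as in (2),*

$$\Delta_p^t+\Delta_d^t\ \le\ \frac{2K(\Delta^0+R_0^2/\rho)}{t}\ \le\ \frac34\cdot\frac\omega t.\tag{6}$$

Note that the original statement leaves $\eta$ implicit. Its proof reaches $\omega$ by substituting $\eta=\kappa\rho/(4(1+\kappa))$, which is exactly the step size in (6). The bound on $R_t$ shows that $R_Y$ can be taken finite, without Slater's condition.

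### 3.2. Constants of the Original Statement

Yen et al. take $\kappa=\mu_f/(8C_f^A)$, with the constants of Lacoste-Julien & Jaggi (2015). They bound $\mu_f$ below by $\tilde\mu P^2$, where $\tilde\mu$ is the generalized strong convexity constant and $P$ is the pyramidal width. The constant of Theorem 1 may be smaller than these, so we check from the definitions that Theorem 2 accepts them too. As in the original, one value is used for the whole run.

**Smoothness** For the quadratic (3), the curvature constant is $C_f^A=\max_{X,X'\in\mathcal C}\rho\|A(X-X')\|^2$. So we may take $C_f=C_f^A$.

**Geometric Strong Convexity** For $X$ with $h>0$, let $g_0\le g$ be the least pairwise gap over the active sets of $X$. For a minimizer $Z$ of $F$ on $\mathcal C$, put $\gamma=\langle G,X-Z\rangle/g_0$. The definition is

$$\mu_f=\inf_X\sup_Z\frac{2\gamma g_0-h}{2\gamma^2}.$$

Each ratio is at most $g_0^2/(2h)$, because $(h-\gamma g_0)^2\ge0$. So $\mu=\mu_f$ satisfies (4).

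**Pyramidal Width** Generalized strong convexity with constant $\tilde\mu$ means that

$$h\le2\langle G,X-Z\rangle-2\tilde\mu\|X-Z\|^2$$

for the minimizer $Z$ nearest to $X$. The width $P$ is the largest number such that

$$P\|z\|\le\max_{a\in\mathcal B,\ v\in\mathcal K\cap\mathcal V}\langle z,v-a\rangle$$

whenever $\mathcal K$ is a face of $\mathcal C$, $\mathcal B\subseteq\mathcal K$ is an active set of $X$, and $z\in cone(\mathcal K-X)$.

Let $z$ be the projection of $-G$ onto $cone(\mathcal C-X)$ (cf. Rinaldi & Zeffiro, 2020), and let $n=-G-z$. Then $\langle n,z\rangle=0$, and $\langle n,v-X\rangle\le0$ for all $v\in\mathcal C$. The face $\mathcal K$ on which equality holds contains $\mathcal B$, and $z\in cone(\mathcal K-X)$. On differences of points of $\mathcal K$, the linear forms $z$ and $-G$ agree, so $P\|z\|\le g$. Also $\langle G,X-Z\rangle\le\|z\|\|X-Z\|$, so $h\le\|z\|^2/(2\tilde\mu)$. Hence $\mu=\tilde\mu P^2$ satisfies (4).

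Thus (6) implies (2) for either choice of $\kappa$.

## 4. Appendix A: Proof for Theorem 2

Denote the suboptimality before the call to Algorithm 2 at iteration $t$, and the decrease that this call achieves, by

$$h_t=\mathcal L(X^t,Y^t)-d(Y^t),\qquad\delta_t=\mathcal L(X^t,Y^t)-\mathcal L(X^{t+1},Y^t).$$

Both are nonnegative, and $h_t=\delta_t+\Delta_p^t$.

**Lemma 1** (Line Search)**.** *For every $t$, we have $h_t+\Delta_p^t\le K\delta_t$.*

*Proof.* Let the last step of the call go from $X$ to $X^{t+1}=X+\gamma^*u$, and let $G,h,g$ be taken at $X$. The slopes of the two candidate directions add up to $-g$, so $\langle G,u\rangle\le-g/2$.

Since $F$ is convex and $\gamma^*<\gamma_{\max}$, the step $\gamma^*$ minimizes $F(X+\gamma u)$ over all $\gamma\ge0$, feasible or not. Comparing with $\gamma=g/(2C_f)$ and using (3) and (4),

$$F(X)-F(X^{t+1})\ge\frac{\gamma g}{2}-\frac{\gamma^2C_f}{2}=\frac{g^2}{8C_f}\ge2\kappa h .$$

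As $F(X^t)\ge F(X)\ge F(X^{t+1})$, this gives $\delta_t\ge2\kappa\Delta_p^t$. Hence $h_t+\Delta_p^t=\delta_t+2\Delta_p^t\le K\delta_t$. □

*Proof of Theorem 2.* Fix $t\ge1$ and put $r=AX^t$, so that $Y^t=Y^{t-1}+\eta r$.

*Monotonicity.* Let $\bar X$ minimize $F=\mathcal L(\cdot,Y^t)$ on $\mathcal C$. Since $\langle\nabla F(\bar X),X^t-\bar X\rangle\ge0$, identity (3) gives $\frac\rho2\|r-A\bar X\|^2\le h_t$. Also $d(Y^{t-1})\le\mathcal L(\bar X,Y^{t-1})=d(Y^t)-\eta\langle r,A\bar X\rangle$. From $\Delta^t=\mathcal L(X^{t+1},Y^t)-2d(Y^t)+d^*$ we therefore get

$$\begin{aligned}\Delta^t-\Delta^{t-1}&=-\delta_t+\eta\|r\|^2+2\big(d(Y^{t-1})-d(Y^t)\big)\\&\le-\delta_t+\eta\|r-A\bar X\|^2\ \le\ -\delta_t+\frac{h_t}{2K}\ \le\ -\frac{\delta_t}{2}.\end{aligned}\tag{7}$$

The last two steps use $\eta\le\rho/(4K)$ and Lemma 1.

*Telescoping.* Since $d^*\le\mathcal L(X^t,Y^*)$ and $R_{t-1}^2=\|Y^*-Y^t+\eta r\|^2$,

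$$\Delta_d^t-h_t=d^*-\mathcal L(X^t,Y^t)\le\langle Y^*-Y^t,r\rangle\le\frac{R_{t-1}^2-R_t^2}{2\eta}.$$

Add Lemma 1 to this, and bound $\delta_t$ by (7):

$$\Delta^t\le2K(\Delta^{t-1}-\Delta^t)+\frac{R_{t-1}^2-R_t^2}{2\eta}.\tag{8}$$

Now sum (8) over iterations $1,\dots,t$. The left side is at least $t\Delta^t$ by (7). The right side telescopes, and dropping the term $-2K\Delta^t\le0$ gives (5).

The bound on $R_t$ follows from (5) because $4\eta K\le\rho$. For $\eta=\rho/(4K)$, (5) gives the first inequality of (6). The second holds because $2K\Delta^0\le\omega/2$ and $2KR_0^2/\rho\le2KR_Y^2/\rho\le\omega/4$. □
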